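# How Far Non-Elitism Can See: A Sharp Threshold for Time-Linkage Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a time-linkage problem, the fitness of a solution also depends on the $\ell$ solutions before it. Existing runtime analyses treat particular benchmarks, mostly a OneMax variant in which one bit of the previous solution matters. We determine how much memory $\ell$ a standard non-elitist evolutionary algorithm can cope with. For linear ranking selection with pressure $1+s$ and polynomial population size $\lambda$, the answer is its takeover time
$$\tau=\frac{\ln(\lambda s)}{\ln(1+s)}+\frac{\ln(\lambda s)}{\ln(1/(1-s))}.$$
If $\ell\le(1-\varepsilon)\tau$, a suitable mutation rate lets it find the best constant decision in polynomial time. This holds whenever the fitness on constant histories is linear, or unimodal with polynomially many values, and whatever the fitness is elsewhere. If $\ell\ge(1+\varepsilon)\tau$, one such function requires $e^{\Omega(n)}$ evaluations for every mutation rate.

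With $s=1/(\ell+1)$, the algorithm finds the long-run optimum of every linear time-linkage function in $O(\ell^2n^2)$ evaluations, for arbitrary weights, bit positions and polynomial memory. In contrast, the $(1,\lambda)$ EA and the compact genetic algorithm need exponential time for this task already when $\ell=1$.

## 1 Introduction

Decisions often keep affecting the objective long after they are made. Bosman [Bos05] called this *time-linkage*. He showed that optimizing only the present can be arbitrarily bad, and proposed predicting the future as a remedy.

Zheng, Chen, and Yao [ZCY21] began the rigorous study of what evolutionary algorithms (EAs) achieve without prediction. On their benchmark $\mathrm{OneMax}_{(0,1^n)}$, the $(1+1)$ EA gets stuck with high probability. Zheng, Zhang, Chen, and Yao [ZZCY21] showed that non-elitism removes this obstacle. They proved expected runtimes of $O(n^4\log n)$ for the $(1,\lambda)$ EA and $O(n^3\log n)$ for the compact genetic algorithm (cGA). They also asked for a theory covering other weights, several bit positions, and several historical steps.

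The $(1,\lambda)$ EA and the cGA only compare solutions with the same history, so they cannot learn that a present loss pays off later. To learn this, a population has to keep two histories alive until their consequences are visible, while selection works to eliminate one of them. This suggests comparing the memory $\ell$ with the *takeover time* $\tau$, the time that a best individual needs to fill the population.

Our main result is that this comparison gives a sharp threshold. We consider the generational EA with linear ranking selection, and all time-linkage functions that are easy on constant histories. For $\ell\le(1-\varepsilon)\tau$, the algorithm solves the whole class in expected polynomial time with a polynomially small mutation rate (Theorem 11). For $\ell\ge(1+\varepsilon)\tau$, one member of the class takes exponential time with every mutation rate (Theorem 15). For small $s$ we have $\tau\approx2\ln(\lambda s)/s$. So weaker selection extends the horizon proportionally, while a larger population extends it only logarithmically.

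Well below the threshold we obtain explicit bounds, from a level-based theorem for arbitrary time-linkage functions (Theorem 8). It answers the question of [ZZCY21] for weights, positions and memory at once: the long-run optimum of every linear time-linkage function is found in $O(\ell^2n^2)$ evaluations. On $\mathrm{OneMax}_{(0,1^n)}$ it gives $O(n\log n)$ (Corollary 9).

Finally, the takeover time limits generational rank-based algorithms on linear functions, whatever variation operators they use (Theorem 16). For linear ranking on linear functions, this determines the horizon up to a constant factor. Our lower bound with the exact constant uses a nonlinear function.

Section 2 gives the model and earlier work, and Section 3 analyzes takeover. Section 4 treats weak selection, Section 5 proves the threshold, and Section 6 turns to other algorithms. Section 7 concludes.

## 2 Preliminaries

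### 2.1 Time-Linkage Functions

We write $|x|$ for the number of ones in $x\in\{0,1\}^n$ and $H$ for the Hamming distance. A *time-linkage function with memory* $\ell\ge1$ is a real function $f$ of a *window* $\mathbf x=(x^0,\dots,x^\ell)$ of bit strings. Here $x^\ell$ is the current solution and the other entries are its history. We call $f$ *linear* if it is an affine function of the $n(\ell+1)$ bits. An example is
$$\mathrm{OneMax}_{(0,1^n)}(x^0,x^1)=|x^1|-nx^0_1 .$$

The *age* of a window is the largest $i\le\ell$ with $x^{\ell-i}=\dots=x^\ell$. A window of age $\ell$ is *settled* at $x^\ell$. The *steady-state function* of $f$ is $g(x)=f(x,\dots,x)$. We study two goals.

* A *peak optimum* is a window that maximizes $f$. This is the goal in [ZCY21, ZZCY21]. Let $T_{\rm peak}$ be the number of evaluations until one is generated.
* A *steady optimum* is a maximizer of $g$. Let $T_{\rm steady}$ be the number of evaluations until at least half of the population is settled at steady optima.

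For linear $f$, the second goal is Bosman's cumulative objective. Indeed, along any sequence of decisions, the sums of the $f$-values and of the $g$-values differ by an amount bounded independently of the length. Holding a steady optimum therefore maximizes the long-run average reward. For instance, under $f=2|x^0|-|x^\ell|$ every one-bit costs $1$ now and pays $2$ after $\ell$ steps. The steady optimum is $1^n$, whereas optimizing the present yields $0^n$.

A *ladder* is a chain $\{0,1\}^n=L_0\supsetneq\dots\supsetneq L_m$ of sets of the form $\{x:g(x)\ge c_j\}$, in which $L_m$ is the set of steady optima. It is a *one-bit ladder* if every $x\in L_j\setminus L_{j+1}$ has a Hamming neighbor in $L_{j+1}$. A unimodal $g$ with $m+1$ values has a one-bit ladder.

A linear $g$ has one with $m\le n$, by the usual construction. Let $v_1\ge\dots\ge v_m>0$ be the absolute values of its nonzero weights, and put $c_j=\min g+v_1+\dots+v_j$. If $g(x)<c_{j+1}$, then one of the $j+1$ heaviest bits is wrong, and flipping it gains at least $v_{j+1}$.

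Finally, $d=d(f)$ is the least integer such that every steady optimum $x$ admits a peak optimum with $H(x,x^0)+\sum_{j=1}^{\ell}H(x^{j-1},x^j)\le d$.

### 2.2 The Linear Ranking EA

We work in the offline mode of [ZCY21]. Variation acts on the current solution only, and each individual stores the solutions of its last $\ell$ ancestors.

**Algorithm 1** (parameters $\lambda\ge2$, $0<s<1$, $0<p\le1/2$). Generation $0$ consists of $\lambda$ windows with independent uniform current solutions and arbitrary histories. Each later generation consists of $\lambda$ offspring, created independently as follows.

1. Draw a *candidate* uniformly from the previous generation. With probability $s$, draw a second one independently and uniformly. The *parent* $(x^0,\dots,x^\ell)$ is the fitter candidate, and the first one in case of a tie.
2. Obtain $y$ by flipping each bit of $x^\ell$ independently with probability $p$. The offspring is $(x^1,\dots,x^\ell,y)$.

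Without ties, the $i$-th best individual has $1+s(\lambda+1-2i)/\lambda$ expected offspring. So step 1 is linear ranking selection with pressure $1+s$. An offspring is a *mutant* if $y\neq x^\ell$, and a *copy* otherwise. We put
$$q=1-(1-p)^n,\qquad N=\lambda s,\qquad \beta(u)=u+su(1-u),\qquad t_0=\lceil1/s\rceil,$$
and define $\tau$ as in the abstract.

A set containing a fraction $u$ of the population supplies a given parent with probability between $u-su(1-u)$ and $\beta(u)$. The value $\beta(u)$ is attained if the set is strictly fitter than the rest. In particular, every individual has between $1-s$ and $1+s$ expected offspring. All our upper bounds hold from an arbitrary initial population.

### 2.3 Literature Review

The $(\mu+1)$ EA with a large population solves $\mathrm{OneMax}_{(0,1^n)}$ in $O(n^2)$ expected evaluations, conditional on an event of probability $1-o(1)$ [ZCY21]. Zheng and Yao [ZY23] allowed an arbitrary weight on the single linked bit. They showed that the $(1+1)$ EA can get stuck for all integer weights except $0$ and $1$. Multiobjective algorithms were studied in [YZ24], and examples where time-linkage helps were given in [LZX+24]. We know of no earlier runtime result for general linear functions or for growing memory. For static benefits and limits of non-elitism, see [Doe20, DEL21].

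Our proofs build on several known ideas.

* Takeover times go back to Goldberg and Deb [GD91]. Sweep durations of about $2\ln(\lambda s)/s$ are classical in population genetics, see for example [GPPW16].
* The graph of potential ancestors in Section 3 is the ancestral selection graph [KN97], in the discrete form of [GS18].
* Theorem 8 is modeled on the level-based theorems of [CDEL18, DK21]. These require good individuals to multiply in every generation, whereas ours may decline for $\ell$ generations.
* Theorem 11 uses the regime of isolated mutations, as in [PHST17].
* Theorem 15 uses family trees [Wit06, Leh10, LY12]. The new step is to bound reproduction per mutation rather than per generation.
* The loss of historical diversity behind Theorem 16 resembles path degeneracy in particle filters [JMR15].

## 3 How Fast Selection Takes Over

We start with exponential moment bounds that hold however the individuals are ranked.

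**Lemma 1.** *Draw $\lambda$ individuals independently, each having at most one of several types. Let $X(i)$ count type $i$ and let $M(i)=E[X(i)]$. For all $h,h_i>0$,*
$$E\,e^{X(1)/(h+1)}\le e^{M(1)/h},\qquad E\exp\Big(-\sum_i\frac{X(i)}{h_i}\Big)\le\exp\Big(-\sum_i\frac{M(i)}{h_i+1}\Big).$$

*Proof.* Use independence, $1+a\le e^a$, and the inequalities $e^{1/(h+1)}-1\le1/h$ and $1-e^{-1/h}\ge1/(h+1)$. ∎

**Lemma 2.** *Let $X_0$ be fixed. Given the past, let $X_{j+1}$ be binomial with mean $M_j$.*

*(a) If always $M_j\le(1+s)X_j+a$ with $a\ge0$, then $E\exp(s(1+s)^{-t}X_t/2)\le\exp(sX_0+sta)$.*

*(b) If always $M_j\ge(1-s)X_j$, then $E\exp(-sX_t)\le\exp(-s(1-s)^tX_0/2)$.*

*Proof.* For (a), let $h_j=(2(1+s)^j-1)/s$, so that $h_{j+1}=(1+s)h_j+1$. By Lemma 1, $\exp(X_j/h_j-sja)$ is a supermartingale. For (b), let $h_j=(2(1-s)^{j-t}-1)/s$, so that $h_{j+1}+1=(1-s)h_j$. Then $\exp(-X_j/h_j)$ is a supermartingale for $j\le t$. ∎

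The *takeover chain* is given by $X_{t+1}\sim\mathrm{Bin}(\lambda,\beta(X_t/\lambda))$. It counts the descendants of a group that always outranks everyone else. Its absorbing states are $0$ and $\lambda$.

The *potential ancestors* of an individual are the individual itself, its candidates, their candidates, and so on. *Potential descendants* are defined conversely. These relations do not depend on the fitness function, and every true ancestor is a potential one. The number of potential descendants of a set follows the takeover chain.

**Lemma 3.** *(a) For the takeover chain and $0<\theta\le s$, the process $e^{-\theta X_t}$ is a supermartingale. Hence the chain ever reaches $X_0-a$ or less with probability at most $e^{-sa}$.*

*(b) If $N\ge3$ and $t\ge t_0$, a set of $k$ individuals has a potential descendant $t$ generations later with probability at most $15sk$.*

*Proof.* (a) We have $E[e^{-\theta X_{t+1}}\mid X_t=\lambda u]=(1-\beta(u)(1-e^{-\theta}))^\lambda$. So it suffices to show $\beta(u)\ge(1-e^{-\theta u})/(1-e^{-\theta})$. The difference of the two sides vanishes at $0$ and $1$. It is concave, since its second derivative is at most $-2s+\theta(1+\theta)\le0$.

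(b) Let $y_t$ be the expected fraction of individuals that are potential ancestors of someone $t$ generations later. By symmetry, the probability in question is at most $ky_t$. A fixed individual is not a candidate of a fixed offspring with probability $(1-1/\lambda)(1-s/\lambda)$. For $N\ge3$ this is at least $e^{-(1+2s)/\lambda}$. Jensen's inequality gives $y_{t+1}\le1-e^{-(1+2s)y_t}$. With $1-e^{-a}\le2a/(2+a)$ we obtain
$$\frac1{y_{t+1}}\ge\frac1{(1+2s)y_t}+\frac12 .$$
Thus $1/y_t\ge\frac{t_0}2(1+2s)^{-(t_0-1)}\ge1/(2e^2s)$. ∎

The next lemma shows that takeover is complete shortly after time $\tau$.

**Lemma 4.** *For all constants $s_0<1$ and $\varepsilon>0$ there is $\eta>0$ with the following property. If $s\le s_0$ and $N$ is large enough, then the takeover chain with $X_0=k$ satisfies, at $t=\lfloor(1+\varepsilon)\tau\rfloor$,*
$$\Pr[X_t=\lambda]\ge(1-e^{-sk/4})(1-N^{-\eta}),\qquad E[\lambda-X_t]\le\lambda\big(e^{1-sk/4}+N^{-1-\eta}\big).$$

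*Proof.* Suppose that the one-step mean is at least $(1+\gamma)X_j$ whenever $X_j<K$. Let $F$ be the event that $X_0,\dots,X_j<K$. The numbers $h_j=(1+(1+\gamma)^j)/\gamma$ satisfy $h_{j+1}+1=(1+\gamma)h_j$, so Lemma 1 gives
$$E[e^{-X_j/h_j};F]\le e^{-\gamma X_0/2},\qquad\text{where } X_j/h_j\le\gamma\lambda(1+\gamma)^{-j}.\tag{1}$$
Fix a small constant $\xi\in(0,1/4)$. We consider three phases.

*Reaching $\xi\lambda$.* Apply (1) with $K=\xi\lambda$, $\gamma=(1-\xi)s$ and $j=t_1:=\lceil(1+\xi)\ln N/\ln(1+\gamma)\rceil$. Then $X_j/h_j\le N^{-\xi}$, so the phase fails with probability $\Pr[F]\le e^{1-sk/4}$. Using Lemma 3(b), we also get
$$\Pr[F]\le e^{-sk/4}+N^{-\xi}\Pr[X_{t_1}>0]\le e^{-sk/4}+O(N^{-\xi})(1-e^{-sk/4}).$$

*Reaching $(1-\xi)\lambda$.* Restart at a state of at least $\xi\lambda$. Apply (1) with $K=(1-\xi)\lambda$, $\gamma=\xi s$ and $j=t_2:=\lceil\ln(4/\xi)/\ln(1+\xi s)\rceil$. This phase fails with probability at most $e^{-\xi^2N/4}$.

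*Removing the rest.* Now $Y=\lambda-X\le\xi\lambda$. By Lemma 3(a), $Y$ ever reaches $2\xi\lambda$ with probability at most $e^{-\xi N}$. Until then, its expectation shrinks by a factor of $1-(1-2\xi)s$ or less per step. Let $t_3$ be the least number of such steps that gives a total factor of at most $N^{-1-\xi}$.

Conditional on success in the first phase, we thus have $E[Y_j]\le2\lambda N^{-1-\xi}$ for all $j\ge t_1+t_2+t_3$. An individual counted by $Y_{j+t_0}$ is a potential descendant of one counted by $Y_j$. By Lemma 3(b), under the same conditioning, $\Pr[Y_{j+t_0}>0]\le30N^{-\xi}$.

Finally, $t_1+t_3=(1+O(\xi))\tau+O(1)$, while $t_0+t_2=o(\tau)$ as $N\to\infty$. Both claims follow with $\xi$ small enough and $\eta=\xi/2$. ∎

## 4 Weak Selection Can Help

### 4.1 Runtime Analysis

We first record how a peak optimum is reached from the steady optima. This holds for all parameters.

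**Lemma 5.** *If at least $\lambda/2$ individuals are settled at steady optima, then a peak optimum is generated within $\ell+1$ generations with probability at least*
$$1-\exp\Big(-\frac{\lambda p^d\,((1-s)(1-q))^{\ell+1}}{2\ell+4}\Big).$$

*Proof.* For each steady optimum $x$, fix a path $x,x^0,\dots,x^\ell$ as in the definition of $d$. Let its steps flip $d_0,\dots,d_\ell$ bits. Give type $x$ to the individuals settled at $x$, and to their descendants as long as these follow the path. In step $j$, each of them has at least $a_j=(1-s)(1-q)p^{d_j}$ expected offspring of type $x$.

For each type, let $h_{\ell+1}=1$ and $h_j=(h_{j+1}+1)/a_j$. Then $h_0\le(\ell+2)/\prod_ja_j$. Applying Lemma 1 in each step bounds $E[e^{-X}]$ by the exponential in the claim, where $X$ counts the individuals that complete their path. This also bounds $\Pr[X=0]$. ∎

For the rest of this subsection, assume $s\le1/(\ell+1)$ and $q\le s/200$, and fix a ladder. Let $z_j>0$ be a lower bound, valid for every $x\in L_j\setminus L_{j+1}$, on the probability that mutation turns $x$ into an element of $L_{j+1}$. Note that $z_j\le q$.

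Put $\gamma=s/10$ and $K=3\lambda/4$. Let $S^j$ be the number of individuals settled in $L_j$. Call a generation *calm* if at most $\lambda/16$ of its individuals are unsettled.

**Lemma 6.** *(a) Each generation $t\ge\ell$ is calm with probability at least $1-e^{-N/200}$.*

*(b) In a calm generation, the individuals settled in $L_j$ produce at least $(1+\gamma+3q)\min\{S^j,K\}$ copies in expectation.*

*(c) Start with $S^j\ge K$. The probability that $S^j$ falls below $\lambda/2$ within $R$ generations, with all generations calm until then, is at most $(R+1)e^{-N/40}$.*

*Proof.* (a) An unsettled individual descends from, or is, a mutant born in the last $\ell$ generations. Apply Lemma 2(a) to the number of such individuals, with $X_0=0$ and $a=\lambda q$. This gives $E\exp(sX_\ell/(2e))\le e^{N/200}$. Hence $\Pr[X_\ell>\lambda/16]\le e^{N/200-N/(32e)}\le e^{-N/200}$.

(b) Let $u=S^j/\lambda$ and let $\omega\le1/16$ be the unsettled fraction. The parent is settled in $L_j$ whenever all candidates are settled and at least one lies in $L_j$. This has probability
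$$(1-s)u+s\big((1-\omega)^2-(1-\omega-u)^2\big)\ge u\big(1+s(\tfrac78-u)\big).$$
The right side increases in $u$, and it is at least $(1+s/8)u$ for $u\le3/4$. Finally, $(1-q)(1+s/8)\ge1+\gamma+3q$.

(c) Let $W=\exp(-\gamma\min\{S^j,K\})$. By (b) and Lemma 1 with $h=1/\gamma$, the expectation of $W$ increases by at most $e^{-\gamma K}$ in a calm generation. The stopped process therefore has expectation at most $(R+1)e^{-\gamma K}$. A fall below $\lambda/2$ means $W\ge e^{-\gamma\lambda/2}$, and Markov's inequality gives the claim. ∎

An improving mutant may be ranked last for $\ell$ generations. We account for this by weighting individuals according to their age.

**Lemma 7.** *Let $j<m$ and $z=z_j$. Run the algorithm until $S^{j+1}\ge K$, or $S^j<\lambda/2$, or a generation is not calm. The expected number of generations is $O\big(\frac1s(\ln\frac sz+\frac1{\lambda z})\big)$.*

*Proof.* Let $X_t(i)$ count the individuals of age $i$ whose current solution is in $L_{j+1}$. For a fixed integer $R$ and $t\le R$, define
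$$b_i=\Big(\frac{1+\gamma}{(1-s)(1-q)}\Big)^{\ell-i}\in[1,5],\qquad h_t=\frac1\gamma+\lambda(1+\gamma)^{t-R},\qquad\Phi_t=\sum_{i=0}^\ell\frac{X_t(i)}{b_ih_t}.$$
Then $\Phi_R\le1$ and $b_ih_{t+1}+1\le b_i(1+\gamma)h_t$.

Suppose that the run has not stopped at time $t$. For $i<\ell$, the individuals of age $i$ yield at least $(1-s)(1-q)X_t(i)$ expected copies of age $i+1$. The settled ones yield at least $(1+\gamma)X_t(\ell)$ expected settled copies.

There are at least $\lambda z/8$ further expected offspring in $L_{j+1}$. If $X_t(\ell)\ge\lambda/4$, they come from the term $3q$ in Lemma 6(b). Otherwise at least $\lambda/4$ individuals lie in $L_j\setminus L_{j+1}$, each has at least $1/2$ expected offspring, and mutation supplies them. Lemma 1 now gives
$$E[e^{-\Phi_{t+1}}\mid\text{past}]\le\exp\Big(-\Phi_t-\frac{\lambda z}{42h_t}\Big).$$

Let $R_0=\lceil\ln(\gamma/z)/\ln(1+\gamma)\rceil$. For $t\le R-R_0$ we have $h_t\le(1+\lambda z)/\gamma$. Since $\Phi_R\le1$, for $R\ge R_0$ the run lasts more than $R$ generations with probability at most
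$$\exp\Big(1-(R-R_0)\frac{\gamma\lambda z}{42(1+\lambda z)}\Big).$$
Summing over $R$ proves the lemma. ∎

We can now state the level-based theorem. Apart from $d$, it uses no information about $f$ on unsettled windows.

**Theorem 8.** *Let $f$ be any time-linkage function with memory $\ell$, with a ladder and bounds $z_j$ as above. Let $s\le1/(\ell+1)$, $q\le s/200$, and*
$$B=\frac1s\bigg(1+\sum_{j=0}^{m-1}\Big(\ln\frac s{z_j}+\frac1{\lambda z_j}\Big)\bigg).$$
*There is an absolute constant $C$ such that $\lambda s\ge C\ln B$ implies $E[T_{\rm steady}]=O(\lambda B)$. The same statement holds for $T_{\rm peak}$ with $B$ replaced by $B+\ell^2/(\lambda p^d)$.*

*Proof.* From any population, wait for $\ell$ generations. If the resulting generation is calm, then $S^0\ge K$. Now run the stages $j=0,\dots,m-1$ of Lemma 7 in turn. Abort if a generation is not calm, or if $S^j<\lambda/2$ in stage $j$.

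The expected time until success or abortion is at most $C_1B$ for an absolute constant $C_1$. So it is at most $R=\lceil4C_1B\rceil$ with probability at least $3/4$. By Lemma 6, the probability of aborting within this time is at most
$$(R+1)\big(e^{-N/200}+(m+1)e^{-N/40}\big).$$
Since $m+1\le B$, this is at most $1/4$ for large $C$. Every period of $R$ generations thus succeeds with probability at least $1/2$, which proves the first claim.

For $T_{\rm peak}$, add a stage $m$ with the same abortion rule, and apply Lemma 5 every $\ell+1$ generations. As $((1-s)(1-q))^{\ell+1}\ge1/5$, this stage has expected length $O(\ell+\ell^2/(\lambda p^d))$. The rest of the argument is unchanged. ∎

### 4.2 Linear Functions

**Corollary 9.** *Let $\ell\le n^{O(1)}$, $s=1/(\ell+1)$, $p=s/(200n)$, and $\lambda=\lceil C'\ell\ln n\rceil$ for a sufficiently large constant $C'$.*

*(a) If $g$ is linear, and in particular if $f$ is linear, then $E[T_{\rm steady}]=O(\ell^2n^2)$.*

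*(b) If moreover $d=O(1)$, then $E[T_{\rm peak}]=O(\ell^2n^2+\ell^{d+2}n^d)$.*

*(c) On $\mathrm{OneMax}_{(0,1^n)}$ we have $E[T_{\rm peak}]=O(n\log n)$.*

*Proof.* For (a) and (b), use the ladder of Section 2.1 with $z_j=p/2$.

For (c), we have $g(x)=\sum_{i\ge2}x_i-(n-1)x_1$ and $d=1$. Use one level for each value of $g$. Counting improving one-bit flips, we can take $z_j=k_jp/2$ with $k_j\in\{1,\dots,n\}$, where each value occurs at most three times. Hence $\sum_j\ln(s/z_j)=O(n)$ and $\sum_j1/z_j=O(n\log n)$. ∎

Some dependence on $d$ is unavoidable. For linear $f$, let $\sigma$ be the least total number of bit changes inside a peak optimum. Treating each bit separately gives $d\le2\sigma$. If all weights are nonzero, the peak optimum is unique, and one of its steps flips a prescribed set of at least $\sigma/\ell$ bits. Standard bit mutation with any rate at most $1/2$ performs this step with probability at most $1/\binom nk$, where $k=\min\{\lceil\sigma/\ell\rceil,\lfloor n/2\rfloor\}$. So for constant memory and nonzero weights, Algorithm 1 finds the peak in polynomial time whenever any randomly initialized algorithm based on such mutations does.

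## 5 The Takeover Time Is the Horizon

In this section we fix constants $s_0<1$, $c\ge1$ and $\varepsilon\in(0,1)$, let $n$ be large, and assume
$$s\le s_0,\qquad n^{1/c}\le\lambda s,\qquad\lambda\le n^c.\tag{2}$$
Then $\tau=\Theta(\ln(n)/s)$ and $(1-s)^\tau\ge n^{-O(1)}$. Implicit constants may depend on $s_0$, $c$ and $\varepsilon$.

### 5.1 Shorter Memory: Polynomial Time

Below the threshold, a bad mutant cannot eliminate the other individuals before its true quality shows.

**Lemma 10.** *Let $\ell\le(1-\varepsilon)\tau$. Suppose that $\lambda-1$ individuals are settled at $x$, that the last one is $(x,\dots,x,y)$, and that no further mutation occurs. Then $y$ takes over with probability at least $\pi_+=n^{-O(1)}$ if $g(y)>g(x)$, and with probability at most $\pi_-=\exp(-\Omega(N^\varepsilon))$ if $g(y)<g(x)$.*

*Proof.* After $\ell$ generations all individuals are settled. From then on, the number of individuals at the better solution follows the takeover chain. By Lemma 3(a), if there are $k$ of them at that time, they die out with probability at most $e^{-sk}$.

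If $y$ is better, Lemma 2(b) shows that it takes over with probability at least $1-\exp(-s(1-s)^\ell/2)\ge n^{-O(1)}$.

Suppose that $y$ is worse. By the definition of $\tau$, we can write $\ell=\ell_1+\ell_2$ with integers $\ell_1,\ell_2\ge0$ such that
$$(1+s)^{\ell_1}\le N^{1-\varepsilon},\qquad(1-s)^{\ell_2}\ge(1-s)N^{-(1-\varepsilon)}.$$
By Lemma 2(a), more than $\lambda/2$ individuals carry $y$ after $\ell_1$ generations with probability at most $\exp(1-N^\varepsilon/4)$. Otherwise, apply Lemma 2(b) to the carriers of $x$ over the next $\ell_2$ generations. They eventually die out with probability at most $\exp(-(1-s)N^\varepsilon/4)$. ∎

**Theorem 11.** *Assume (2) and $\ell\le(1-\varepsilon)\tau$. There is a constant $C$ such that, for every $p\le n^{-C}$ and every $f$ with memory $\ell$ that has a one-bit ladder with $m\le n^c$,*
$$E[T_{\rm steady}]\le n^C/p,\qquad E[T_{\rm peak}]\le n^C/p^{\,d+1}.$$

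*Proof.* Call a population *pure* if all individuals are settled at the same solution. We claim that, without mutation, any population becomes pure within $W=\ell+2\lambda^3$ expected generations.

After $\ell$ generations all individuals are settled. Let $X$ count one of the fittest solutions present. An offspring inherits it with probability at least $X/\lambda$, so $X^2$ has drift at least $X(1-X/\lambda)\ge1/2$ while $0<X<\lambda$. By additive drift, this solution dies out or takes over within $2\lambda^2$ expected generations. At most $\lambda$ repetitions prove the claim. Consequently, in the true run a mutant appears before purity with probability at most $\lambda qW$.

An *attempt* first waits for a pure population and then performs up to $R=\lceil8mn/\pi_+\rceil$ rounds. A round waits for a generation containing a mutant, and then for the next pure population. We abort if a mutant appears during the initial wait, or if a second mutant appears in a round. The attempt succeeds when the population is pure in $L_m$.

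Each round can be coupled with an ideal round, which has exactly one mutant, so that they differ with probability at most $\lambda q(W+1)$. In an ideal round, the mutant is any prescribed neighbor with probability $p(1-p)^{n-1}/q\ge1/(2n)$. By Lemma 10, the level on the ladder rises with probability at least $\pi_+/(2n)$ and falls with probability at most $\pi_-$. By Markov's inequality, an attempt therefore succeeds with probability at least
$$\tfrac34-R\pi_--(R+1)\lambda q(W+1).$$
Since $q\le np$, this is at least $1/2$ for large $C$.

An attempt takes at most $(R+1)(W+1+1/(\lambda q))$ expected generations, and $q\ge p$. Repeating attempts proves the first bound. Each time the steady goal is reached, Lemma 5 yields a peak optimum with probability at least $p^dn^{-O(1)}$. This proves the second bound. ∎

### 5.2 Longer Memory: Exponential Time

Our hard function is OneMax plus a bonus that follows every change and fades over $\ell$ steps:
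$$\mathrm{Novelty}(\mathbf x)=|x^\ell|+(n+1)\big(\ell-\mathrm{age}(\mathbf x)\big).$$
As the only exception, the window settled at $1^n$ has value $(n+1)(\ell+1)$. This window is the unique peak optimum, and holding $1^n$ is optimal in the long run. The function has a one-bit ladder with $m=n$, and $d=0$. So Theorem 11 solves it in polynomial time below the threshold.

Now let $\ell\ge(1+\varepsilon)\tau$. The exception has no effect before $1^n$ is generated, so we drop it in the analysis. A strictly younger window is then strictly fitter, which has the following consequence.

$(\ast)$ *If an individual has a mutant potential ancestor $i<\ell$ generations back, then its age is at most $i$.*

This is clear for $i=0$. For $i\ge1$, some candidate has age at most $i-1$ by induction, and hence so does the parent.

Let $w=\lceil\varepsilon\tau/4\rceil$ and $\Lambda=w+\lfloor(1+\varepsilon/4)\tau\rfloor$. Then $\Lambda+t_0\le\ell$. A *block* consists of $\Lambda$ consecutive generations. An individual in its last generation is *stale* if none of its potential ancestors in the block is a mutant. Staleness depends only on the candidate draws and bit flips inside the block, so disjoint blocks are independent. Put $\zeta=qNw/20$.

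**Lemma 12.** *A block has no stale individual with probability at least $\kappa=(1-e^{-\zeta})/2$. The expected number of stale individuals is at most $\lambda(e^{1-\zeta}+2N^{-1-\eta})$, for a constant $\eta>0$.*

*Proof.* Let $Z_j$ count the individuals in the $j$-th generation of the block that have a mutant potential ancestor in the block. Then $Z_0=0$ and $Z_{j+1}\sim\mathrm{Bin}(\lambda,\beta+q(1-\beta))$, where $\beta=\beta(Z_j/\lambda)$. With $\delta=1-e^{-qN/20}$ we claim that
$$E[e^{-sZ_{j+1}/4}\mid Z_j]\le(1-\delta)e^{-sZ_j/4}+\delta e^{-N/8}.$$
If $Z_j\le\lambda/2$, the mean of $Z_{j+1}$ is at least $(1+s/2)Z_j+\lambda q/4$, and the claim follows from Lemma 1 with $h=4/s$. If $Z_j>\lambda/2$, Lemma 3(a) bounds the left side by $e^{-sZ_j/4}$, which is at most $e^{-N/8}$. The claim follows again.

Iterating gives $E[e^{-sZ_w/4}]\le e^{-\zeta}+(1-e^{-\zeta})e^{-N/8}$. No potential descendant of these $Z_w$ individuals is stale. Lemma 4 with $\varepsilon/4$, averaged over $Z_w$, gives both statements. ∎

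A *founder* is an initial individual or a mutant. Its *clone* consists of itself and everything descending from it through copies only. The key fact is that no clone produces many mutants, however good its solution is.

**Lemma 13.** *There is a constant $\rho\ge1$, independent of $p$ and $\ell$, with the following property. For every founder, conditional on the run up to its generation, the expected number of mutants with a parent in its clone is at most $\rho$.*

*Proof.* Let the founder be in generation $b$, and let $C_t$ be the size of its clone in generation $b+t$. The expectation in question is at most $2q\sum_tE[C_t]$. If $q>2s$, then $E[C_t]\le((1+s)(1-q))^t\le(1-q/2)^t$, and we are done. So assume $q\le2s$.

*The terms $t\le\ell$.* A member of the clone in generation $b+t$ has age at least $t$. By $(\ast)$, none of its potential ancestors in generations $b+1,\dots,b+t$ is a mutant. Moreover, the founder is one of its potential ancestors.

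Let $A_i$ be the number of potential ancestors of a fixed individual $i$ generations back. This is a Markov chain with $A_0=1$ and $A_i\le2A_{i-1}$. By symmetry, given $A_0,\dots,A_t$, the founder is among the $A_t$ potential ancestors with probability $A_t/\lambda$. Being a mutant is independent of the candidate draws. Summing over the $\lambda$ individuals of generation $b+t$ gives
$$E[C_t]\le E\big[A_t(1-q)^{A_0+\dots+A_{t-1}}\big].$$
Therefore
$$q\sum_{t=0}^{\ell}E[C_t]\le q+2E\sum_{t\ge1}qA_{t-1}e^{-q(A_0+\dots+A_{t-1})}\le1+2\int_0^\infty e^{-a}\,da=3 .$$

*The terms $t>\ell$.* Take the block that ends in generation $b+t$. Place $k_t=\lfloor(t-t_0-\Lambda)/\Lambda\rfloor$ further disjoint blocks after generation $b+t_0$ and before that block. At the end of any of these blocks, every member of the clone has age at least $\Lambda$, and so is stale by $(\ast)$.

Thus $C_t$ is at most the number of stale individuals of the last block. It is zero unless the founder has a potential descendant in generation $b+t_0$ and each of the $k_t$ other blocks has a stale individual. These conditions concern disjoint sets of generations. Lemmas 3(b) and 12 give
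$$E[C_t]\le15s\,(1-\kappa)^{k_t}\,\lambda\big(e^{1-\zeta}+2N^{-1-\eta}\big).$$
We have $\sum_{t>\ell}(1-\kappa)^{k_t}\le\Lambda/\kappa$, $qN\Lambda=O(\zeta)$ and $\zeta/\kappa\le2(1+\zeta)$. Hence
$$q\sum_{t>\ell}E[C_t]=O\big((1+\zeta)(e^{-\zeta}+N^{-1-\eta})\big).$$
This is $O(1)$, because $q\le2s$ implies $\zeta=O(N\ln N)$. ∎

Near the optimum, a bounded number of mutants per clone cannot offset the tendency of mutation to destroy ones. Put $r=1/(4\rho)$, $D=\lfloor r^2n\rfloor$, and $V(x)=r^{\,n-|x|}$.

**Lemma 14.** *If $y$ is obtained from $x$ by mutation with rate $p\le1/2$, then $E[V(y)\mid y\ne x]\le2rV(x)+2r^D$.*

*Proof.* Let $x$ have $k$ zeros. First let $k\le D$. By the inequality of arithmetic and geometric means,
$$\frac{E[V(y)]}{V(x)}=\Big(1-p+\frac pr\Big)^k(1-p+pr)^{n-k}\le(1-p+2rp)^n\le1-q+2rq .\tag{3}$$
The last step uses the convexity of $a\mapsto(1-p+ap)^n$ on $[0,1]$. Subtracting the contribution $1-q$ of $y=x$ and dividing by $q$ gives the claim.

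Now let $k>D$. The expectation $E[V(y)]=(p+(1-p)r)^k(1-p+pr)^{n-k}$ is non-increasing in $k$, so by (3) it is at most $r^D$. If $np\ge1$, then $q\ge1/2$ and we are done.

If $np<1$, condition on the first flipped position. There are at least $D$ other zeros, and each flips independently with probability at most $p$. The conditional expectation is thus at most $(r+p)^D\le r^De^{pD/r}\le2r^D$. ∎

**Theorem 15.** *Assume (2) and $\ell\ge(1+\varepsilon)\tau$. For every mutation rate $p\in(0,1/2]$ and every $T$, Algorithm 1 on* Novelty *generates the solution $1^n$ in generations $0,\dots,T$ with probability at most $\lambda(T+1)e^{-\Omega(n)}$. In particular, $T_{\rm peak}$ and $T_{\rm steady}$ are $e^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* Let $\Sigma$ be the expected sum of $V$ over the current solutions of all founders in generations $0,\dots,T$. The initial individuals contribute $\lambda((1+r)/2)^n$. The parent of every mutant belongs to the clone of an earlier founder and has the same current solution as that founder. Lemmas 13 and 14 therefore give
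$$\Sigma\le\lambda\Big(\frac{1+r}2\Big)^n+2r\rho\,\Sigma+2\lambda Tr^D .$$
Since $2r\rho=1/2$ and $\Sigma$ is finite, we get $\Sigma\le\lambda(T+1)e^{-\Omega(n)}$. The first individual with current solution $1^n$ is a founder and has $V=1$. Markov's inequality completes the proof. ∎

## 6 Beyond Linear Ranking

We now show that fast takeover is harmful even on linear functions, and that no variation operator can compensate for it.

A *rank-based algorithm* maintains $\lambda$ windows. Each offspring independently chooses the $i$-th fittest individual as its parent with a fixed probability $\alpha_i$. Ties are broken by any rule that does not depend on $f$. The offspring inherits its history from the parent. Its current solution may be produced by any randomized rule that sees $f$ only through the rankings so far. This allows crossover, self-adaptation and probabilistic models.

We assume that the initial population is independent of $f$ and that its members share one history, the actual past. The takeover chain is defined as before, now with $\beta(k/\lambda)=\alpha_1+\dots+\alpha_k$. Let
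$$\psi_t=\max_k\Pr[0<X_t<\lambda\mid X_0=k].$$

**Theorem 16.** *For every rank-based algorithm, every $\ell\ge1$ and every $T$, there is a linear time-linkage function with memory $\ell$ whose unique steady optimum is generated in generations $0,\dots,T$ with probability at most $\lambda(T+1)(\psi_\ell+2^{-n})$.*

*Proof.* Let $\mathrm{Bv}(x)\in\{0,\dots,2^n-1\}$ be the binary value of $x$. For a uniformly random $x^*$, let
$$f(\mathbf x)=-2^{n\ell}H(x^0,x^*)+\sum_{j=1}^{\ell}2^{n(\ell-j)}\,\mathrm{Bv}(x^j).$$
This function is linear. The sum is less than $2^{n\ell}$, so $x^*$ is the unique steady optimum. Windows with the same $x^0$ are ranked lexicographically, with the oldest entry first.

Consider a reference run that ranks individuals lexicographically by their whole trajectory since generation $0$. It does not depend on $x^*$, so it generates $x^*$ with probability at most $\lambda(T+1)2^{-n}$. In a generation $t<\ell$, its ranking agrees with $f$ because of the common past. In a generation $t\ge\ell$, it agrees with $f$ if all trajectories coincide up to generation $t-\ell$.

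Suppose they do not coincide. Then one of the at most $\lambda-1$ cuts between consecutive distinct trajectories in generation $t-\ell$ has descendants of both sides in generation $t$. In the reference run, the descendants of the upper side always outrank those of the lower side, whatever variation does. So their number follows the takeover chain, and this event has probability at most $(\lambda-1)\psi_\ell$.

The two runs can thus be coupled to agree through generation $T$, except with probability at most $\lambda(T+1)\psi_\ell$. Averaging over $x^*$ proves the claim. ∎

**Corollary 17.** *(a) The $(1,\lambda)$ EA and the cGA need $\Omega(2^n)$ expected evaluations to generate the steady optimum of some linear function with memory $1$.*

*(b) Assume (2) and a common past. If $\ell=\omega(\tau)$, then Algorithm 1 needs superpolynomial time to generate the steady optimum of some linear function, for any mutation rate.*

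*Proof.* (a) In both algorithms, all samples of a generation have the previous winner as their history. So $\alpha_1=1$ and $\psi_1=0$. The reference run in the proof of Theorem 16 is then exact, and the sequence of samples is independent of $x^*$.

(b) By the Markov property, $\psi_{t+t'}\le\psi_t\psi_{t'}$. It therefore suffices to show $\psi_t\le n^{-\Omega(1)}$ for some $t=O(\tau)$. Let $K=4\ln(N)/s$. From a state of at least $K$, Lemma 4 gives absorption within $2\tau$ steps with probability $1-n^{-\Omega(1)}$.

For states $0<k<K$, let $\theta=1.1s$, $U(k)=ke^{-\theta k}$ and $\beta=\beta(k/\lambda)$. For large $n$ we have $(\lambda-1)\beta\ge(1+0.7s)k$. Also $\theta/(1-e^{-\theta})\le1+\theta/2+\theta^2/12\le1+0.7s$. Hence
$$E[U(X_1)\mid X_0=k]=\lambda\beta e^{-\theta}\big(1-\beta(1-e^{-\theta})\big)^{\lambda-1}\le(1+s)e^{-\theta}U(k)\le e^{-s/10}U(k).$$
On these states $N^{-5}\le U\le\lambda$. So the chain stays among them for $t$ steps with probability at most $\lambda N^5e^{-st/10}$. This is at most $1/N$ for some $t=O(\tau)$. ∎

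## 7 Conclusion and Outlook

We have shown that the linear ranking EA copes with time-linkage exactly as far back as its takeover time. Below this threshold, it is polynomial on every function with a short one-bit ladder, whatever happens on unsettled windows. Above it, a single such function is exponentially hard for all mutation rates. With sufficiently weak selection, the algorithm finds the long-run optimum of every linear time-linkage function without prediction. The $(1,\lambda)$ EA and the cGA cannot do so efficiently, so non-elitism alone is not enough: competing histories must survive until their consequences can be compared.

Three questions remain open. First, for linear functions we have polynomial time up to $(1-\varepsilon)\tau$ and superpolynomial time at $\omega(\tau)$, and we do not know whether the transition is again at $\tau$. Second, Theorem 11 uses a small mutation rate near the threshold, and the exact horizon for each given rate is unknown. Third, Algorithm 1 evaluates several histories in parallel. Our upper bounds do not cover the online mode, in which only the realized history can be evaluated.
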